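# A Volume Growth Threshold for Fitting Gaussian Graphical Models by the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, in terms of volume growth and conditioning, when the graphical lasso attains the minimax rate without the irrepresentable condition. Suppose the precision matrix has condition number at most $\kappa$, and balls of radius $r$ in its graph have at most $Ke^{\gamma r}$ vertices. If $\gamma\sqrt\kappa\le 1/40$, the operator norm error is $O(\sqrt{\log p/n})$ once $n\gtrsim\log p$, and all false edges join vertices at bounded distance. The de-biased estimator is asymptotically normal once $n\gg\log^2p$. These results cover all graphs of subexponential growth, at every fixed condition number. The threshold is sharp up to an absolute constant: above it, the worst-case rate is polynomially worse for every value of the tuning parameter.

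## 1. Introduction

Gaussian graphical models are a standard description of dependence in machine learning and statistics (Lauritzen, 1996). They are used for images, time series and spatial measurements (Rue and Held, 2005), and for biological networks (Friedman et al., 2008). In many of these applications the graph resembles a low-dimensional lattice, and neighboring variables are strongly correlated.

The parameter of such a model is its $p\times p$ precision matrix. The best-known estimator is the graphical lasso (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008). Its guarantees from $n$ observations are of two kinds, and each has a limitation. **i)** Bounds that assume only sparsity and bounded eigenvalues involve the *total* number of edges (Rothman et al., 2008). On a connected graph they require $n\gg p\log p$. **ii)** Bounds that hold for $n\gtrsim\log p$ assume the *irrepresentable condition* (Ravikumar et al., 2011; see Graczyk et al., 2025, for a recent refinement). This condition already fails for an autoregression with correlation $1/2$.

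Without irrepresentability, the graphical lasso can select false edges at any sample size (Meinshausen, 2008), and Heinävaara et al. (2016) report severe failures on nearly singular models. These examples do not say how accurate the estimator is on a large, well-conditioned model. Janková and van de Geer (2018, end of Section 1.3) point out the gap: the guarantees obtained for the graphical lasso under irrepresentability have not been obtained without it under the same sparsity condition. Other work avoids the condition by changing the estimator, through column-wise programs (Cai et al., 2011; Sun and Zhang, 2013) or nonconvex penalties (Loh and Wainwright, 2017).

In this paper we keep the estimator and show that its worst-case accuracy is governed by the product $\gamma\sqrt\kappa$. Here $\gamma$ is the exponential growth rate of the graph and $\kappa$ is the condition number. The influence of the penalty at one vertex decays over a distance of order $\sqrt\kappa$, and the estimator is rate-optimal when this decay outpaces the growth of the graph. The geometry enters only the analysis, so the user need not know any locations or ordering of the variables.

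Our main tool is a weighted version of the basic inequality for the lasso. Conjugation by slowly varying weights is a classical device of Combes and Thomas (1973). It is closely related to the decay theorems for matrix inverses of Demko et al. (1984) and Jaffard (1990). Shin et al. (2022) prove a related decay of sensitivity for sparsely coupled nonlinear programs near a regular solution. The graphical lasso couples all pairs of variables and has an unknown active set, so it needs a different argument.

Section 1.1 fixes the notation, and Section 2 describes the estimator and the models. Section 3 gives the guarantees, and Section 4 shows that the threshold is sharp. Section 5 concludes. The longer proofs are in the appendix.

### 1.1. Notation

For a matrix $A$, we write $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, $\|A\|_\infty$ for the largest absolute row sum, and $|A|_{\max}$ for the largest absolute entry. For symmetric $A$ we have $|A|_{\max}\le\|A\|_2\le\|A\|_\infty$. The trace inner product is $\langle\cdot,\cdot\rangle$. In a metric space with distance $\rho$, the closed ball is $B(u,r)$. Graphs carry the path distance. Throughout, $\epsilon:=\sqrt{\log p/n}$.

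## 2. Preliminaries: the graphical lasso and the models

Let $x^{(1)},\dots,x^{(n)}$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$. Put $\Theta=\Sigma^{-1}$ and $S=\frac1n\sum_kx^{(k)}x^{(k)\top}$. We choose the unit of measurement so that
$$I\preceq\Theta\preceq\kappa I,$$
and we write $M=\|\Theta\|_\infty$. For $\lambda>0$, the graphical lasso is
$$\hat\Theta=\hat\Theta_\lambda:=\operatorname*{argmin}_{P\succ0}\Big\{\langle S,P\rangle-\log\det P+\lambda\sum_{i\ne j}|P_{ij}|\Big\}.\tag{2.1}$$

**Lemma 1.** *If $S\succeq0$ has positive diagonal, then (2.1) has a unique solution. It is characterized by*
$$\hat\Sigma:=\hat\Theta^{-1}=S+\lambda Z,\tag{2.2}$$
*where $Z_{ii}=0$, $|Z|_{\max}\le1$, and $Z_{ij}=\operatorname{sign}\hat\Theta_{ij}$ whenever $i\neq j$ and $\hat\Theta_{ij}\ne0$.*

*Proof.* See Lemma 3 in Ravikumar et al. (2011). ∎

We use two known consequences. First, if $|S_{ij}|\le\lambda$ between two complementary groups of variables, then $\hat\Theta$ is block diagonal and each block solves its own problem (Witten et al., 2011; Mazumder and Hastie, 2012). Second, by strict concavity of $\log\det$, the matrix $\hat\Sigma$ is the unique maximizer of the determinant among positive definite matrices $S+\lambda Z'$ with $Z'_{ii}=0$ and $|Z'|_{\max}\le1$ (cf. Banerjee et al., 2008).

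Let $\Delta=\hat\Theta-\Theta$, with columns $\Delta_i$, and let $W=\hat\Sigma-\Sigma$. Direct multiplication gives
$$W=-\Sigma\Delta\hat\Sigma,\qquad \Delta=-\Theta W\hat\Theta=-\Theta W\Theta+\Delta\hat\Sigma\Delta.\tag{2.3}$$
Our deterministic results assume that $S$ is as in Lemma 1 and that
$$2|S-\Sigma|_{\max}\le\lambda.\tag{2.4}$$
For $i\ne j$ we have $Z_{ij}\Delta_{ij}\ge|\hat\Theta_{ij}|-|\Theta_{ij}|\ge|\Delta_{ij}|-2|\Theta_{ij}|$. Hence (2.2) and (2.4) imply, for $i\ne j$,
$$|W|_{\max}\le\tfrac32\lambda,\qquad W_{ij}\Delta_{ij}\ge\tfrac\lambda2|\Delta_{ij}|-2\lambda|\Theta_{ij}|,\qquad \hat\Theta_{ij}\ne0\ \Rightarrow\ |W_{ij}|\ge\tfrac\lambda2.\tag{2.5}$$

By Bernstein's inequality for products of Gaussian variables and a union bound, there is an absolute constant $C_0\ge1$ with the following property. If $\epsilon\le1$, then with probability at least $1-2p^{-2}$,
$$|(S-\Sigma)_{ij}|\le C_0\sqrt{\Sigma_{ii}\Sigma_{jj}}\,\epsilon\ \text{ for all }i,j,\qquad |(S-\Sigma)\Theta|_{\max}\le C_0\sqrt\kappa\,\epsilon.\tag{2.6}$$
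Since $\Sigma\preceq I$, this gives (2.4) for $\lambda=\nu\epsilon$ with $\nu\ge2C_0$.

**Definition 1.** Let $I\preceq\Theta\preceq\kappa I$.

- $\Theta$ belongs to $\mathcal G(\kappa,\gamma,K,m)$ if the variables can be assigned to the vertices, called *sites*, of a finite graph $H$ as follows. Each site holds at most $m$ variables. We have $\Theta_{ij}=0$ unless $i$ and $j$ lie at equal or adjacent sites. Finally, $|B(u,r)|\le Ke^{\gamma r}$ for all sites $u$ and all $r\ge0$.
- For $\alpha>D>0$, $\Theta$ belongs to $\mathcal J(\kappa,K,D,\alpha)$ if some metric $\rho$ on the variables satisfies $|B(i,r)|\le K(1+r)^D$ and $|\Theta_{ij}|\le K(1+\rho(i,j))^{-\alpha}$ for all $i,j,r$.

For $m=1$, one may take $H$ to be the graph of $\Theta$. Larger $m$ allows the degree to grow, as in a banded matrix of bandwidth $m$. The second class is the polynomial decay class of Jaffard (1990), and its members need not be sparse.

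## 3. Graphical models with slow volume growth

**Definition 2.** A vector $f\in(0,\infty)^p$ is *admissible* if $F=\operatorname{diag}(f)$ satisfies
$$F\Theta F^{-1}=\Theta^{1/2}(I+E)\Theta^{1/2}\quad\text{with }\|E\|_2\le\tfrac1{10}.$$
The *localization volume* of $\Theta$ is
$$V:=\max_o\ \inf_{f\text{ admissible}}\ \sum_i f_i^2/f_o^2 .$$

The constant vector is admissible, so $V\le p$. We measure sparsity by the capped $\ell_1$ norm
$$s:=\max_i\sum_j\min\{1,|\Theta_{ij}|/\lambda\},$$
which is at most the maximum degree plus one. We also write $g_i:=\Delta_i^\top\hat\Sigma\Delta_i\ge0$. The first theorem holds on every graph.

**Theorem 1.** *Suppose (2.4) holds and $192\kappa s\lambda\le1$. Then, for every admissible $f$,*
$$\sum_if_i^2\big(g_i/\kappa+\lambda\|\Delta_i\|_1\big)\le40\kappa^2s\lambda^2\sum_if_i^2.\tag{3.1}$$
*Consequently,*
$$\|\Delta\|_\infty\le40\kappa^2sV\lambda,\qquad\max_ig_i\le40\kappa^3sV\lambda^2,\qquad|\Delta|_{\max}\le\tfrac32M^2\lambda+40\kappa^3sV\lambda^2.\tag{3.2}$$

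*Proof.* Admissibility gives $F\Sigma F^{-1}=\Sigma^{1/2}(I+E)^{-1}\Sigma^{1/2}$, where $\|(I+E)^{-1}-I\|_2\le1/9$. Hence $y^\top F\Sigma F^{-1}y\ge\|y\|_2^2/(2\kappa)$ for all $y$. The matrix $F\Delta\hat\Sigma\Delta F$ is positive semidefinite, so (2.3) yields
$$\sum_if_i^2\sum_jW_{ij}\Delta_{ij}=-\operatorname{tr}\big(F\Sigma F^{-1}\cdot F\Delta\hat\Sigma\Delta F\big)\le-\frac1{2\kappa}\sum_if_i^2g_i.\tag{3.3}$$

Let $J_i=\{j:|\Theta_{ij}|\ge\lambda\}$ and $y_i=\sum_{j\in J_i}|\Delta_{ij}|$. Since $\Theta_{ii}\ge1$, the hypothesis forces $\lambda<1$, so $i\in J_i$. Also $|J_i|\le s$ and $\sum_{j\notin J_i}|\Theta_{ij}|\le s\lambda$. Apply the first inequality of (2.5) on $J_i$ and the second outside it. Then (3.3) becomes
$$\sum_if_i^2\Big(\frac{g_i}{2\kappa}+\frac\lambda2\|\Delta_i\|_1\Big)\le\sum_if_i^2\big(2\lambda y_i+2s\lambda^2\big).\tag{3.4}$$

We now use the usual cone argument (Bickel et al., 2009), separately in each row. If $\|\Delta_i\|_1\ge8y_i$, then $2\lambda y_i\le\lambda\|\Delta_i\|_1/4$. Otherwise $\|\Delta_i\|_1^2\le64s\|\Delta_i\|_2^2$, and so
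$$g_i=\Delta_i^\top(\Sigma+W)\Delta_i\ge(\kappa^{-1}-96s\lambda)\|\Delta_i\|_2^2\ge\|\Delta_i\|_2^2/(2\kappa).$$
In that case $2\lambda y_i\le2\lambda\sqrt{2\kappa sg_i}\le g_i/(4\kappa)+8\kappa^2s\lambda^2$. Substituting these bounds into (3.4) proves (3.1).

Keeping one term on the left of (3.1) gives the first two bounds in (3.2). The third follows from the last identity in (2.3), because $|(\Delta\hat\Sigma\Delta)_{ij}|\le\sqrt{g_ig_j}$. ∎

**Remark.** The weights in (3.3) act only on the true covariance. The estimate $\hat\Sigma$ enters only through its positivity. This is why the proof needs no initial consistency and no knowledge of the selected edges.

The next two lemmas supply admissible weights. From now on, $a:=1/(40\sqrt\kappa)$.

**Lemma 2.** *Let $h\in\mathbb Z^p$ satisfy $|h_i-h_j|\le1$ whenever $\Theta_{ij}\ne0$. Then $f_i=e^{th_i}$ is admissible for all $|t|\le2a$.*

*Proof.* Let $\Theta_+$ retain the entries of $\Theta$ with $h_i-h_j=1$. Put $P=\Theta_++\Theta_+^\top$ and $Q=\mathrm i(\Theta_+-\Theta_+^\top)$. Conjugating $\Theta$ by the unitary matrix $\operatorname{diag}(e^{\mathrm i\theta h})$ gives
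$$\Theta(\theta)=\Theta+(\cos\theta-1)P+(\sin\theta)\,Q,\qquad 0\preceq\Theta(\theta)\preceq\kappa I.$$
Since $2P=\Theta(0)-\Theta(\pi)$, we have $\|P\|_2\le\kappa/2$. For $\theta=\kappa^{-1/2}$, positivity of $\Theta(\pm\theta)$ gives $\pm(\sin\theta) Q\preceq\Theta+I/4\preceq\frac54\Theta$. As $\sin\theta\ge\frac56\theta$, it follows that $\pm Q\preceq\frac32\sqrt\kappa\,\Theta$.

Finally, $F\Theta F^{-1}=\Theta+(\cosh t-1)P-\mathrm i(\sinh t)Q$. Therefore
$$\|E\|_2\le\tfrac\kappa2(\cosh t-1)+\tfrac32\sqrt\kappa\,|\sinh t|\le\tfrac1{10}.\qquad∎$$

**Lemma 3.**

1. *If $\Theta\in\mathcal G(\kappa,\gamma,K,m)$ and $\gamma\le a$, then $V\le2Km$ and $s\le2Km$.*
2. *If $\Theta\in\mathcal J(\kappa,K,D,\alpha)$ and $\lambda\le1$, then $V,M\le C$ and $s\le C\lambda^{-D/\alpha}$, where $C$ depends only on $\kappa,K,D,\alpha$.*
3. *If the graph of $\Theta$ has degree at most $d\ge1$, then $V\le2p^{1-\delta}$ with $\delta=2a/\log(d+1)$.*

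*Proof.* See the appendix. ∎

**Theorem 2.** *Fix $\nu\ge2C_0$ and set $\lambda=\nu\epsilon$. In each case below there is a constant $C$, depending only on $\nu$ and the parameters of the class, such that the conclusion holds with probability at least $1-2p^{-2}$ whenever $n\ge C\log p$.*

1. *If $\Theta\in\mathcal G(\kappa,\gamma,K,m)$ and $\gamma\sqrt\kappa\le1/40$, then $\|\hat\Theta-\Theta\|_\infty\le C\epsilon$.*
2. *If $\Theta\in\mathcal J(\kappa,K,D,\alpha)$, then $\|\hat\Theta-\Theta\|_\infty\le C\epsilon^{1-D/\alpha}$ and $|\hat\Theta-\Theta|_{\max}\le C\epsilon$.*
3. *If the graph of $\Theta$ has degree at most $d$, then $|\hat\Theta-\Theta|_{\max}\le C(\epsilon+p^{1-\delta}\epsilon^2)$.*

*Proof.* Work on the event (2.6). In each case $192\kappa s\lambda\le1$ once $\epsilon$ is small enough, so we may insert Lemma 3 into (3.2). In the last case we also use $s\le d+1$ and $M\le\kappa\sqrt{d+1}$. ∎

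**Remark.** For $\kappa>1$, the rate in part 1 is minimax optimal in each of $|\cdot|_{\max}$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Indeed, Fano's inequality applied to the $p$ diagonal matrices $I+c\epsilon e_ie_i^\top$ gives a lower bound of order $\epsilon$. Part 1 also shows that thresholding $\hat\Theta$ at $C\epsilon$ recovers the signed graph, provided all nonzero entries of $\Theta$ exceed $2C\epsilon$ in absolute value.

The next result locates the false edges, and it makes the dependence on $m$ linear. For $\Theta\in\mathcal G(\kappa,\gamma,K,m)$, define
$$R:=40\sqrt\kappa\,\log(10\kappa Km),\qquad m_*:=m\max_u|B(u,R)|.$$

**Theorem 3.** *Let $\Theta\in\mathcal G(\kappa,\gamma,K,m)$ with $\gamma\sqrt\kappa\le1/40$. Suppose (2.4) holds and $120\kappa^2K\sqrt{mm_*}\,\lambda\le1$. Then $\hat\Theta_{ij}=0$ whenever the sites of $i$ and $j$ are more than $R$ apart. Moreover,*
$$\|\Delta\|_2\le\min\{\tfrac1{20},\,9\kappa^2K^{3/2}m\lambda\},\qquad\max_i\|\Delta_i\|_2\le3\kappa M\sqrt{m_*}\,\lambda.$$

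*Proof.* See the appendix. ∎

**Remark.** Take $m=1$, and suppose the true edges are strong enough to be detected. Then the selected graph contains the true graph and is contained in its $\lfloor R\rfloor$-th power. Thus, even without thresholding, the graphical lasso recovers all graph distances up to the factor $R$, which does not depend on $p$.

The factor $m$ in the spectral bound cannot be removed. Take a single site with all $\Theta_{ij}>0$, $S=\Sigma$ and $\lambda$ small. Then $W=\lambda(\mathbf 1\mathbf 1^\top-I)$, whose norm is $(m-1)\lambda$.

We turn to the de-biased estimator $\hat T=2\hat\Theta-\hat\Theta S\hat\Theta$ of Janková and van de Geer (2015).

**Theorem 4.** *Fix $\kappa,\gamma,K$ with $\gamma\sqrt\kappa\le1/40$, fix $\nu\ge2C_0$, and set $\lambda=\nu\epsilon$. Let $p\to\infty$ and $\Theta\in\mathcal G(\kappa,\gamma,K,m)$, where $m$ may grow. Put $t=\min\{m^2,M^2m_*\}$. If $t\log p=o(\sqrt n)$, then*
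$$|\hat T-\Theta+\Theta(S-\Sigma)\Theta|_{\max}=O_P(t\log p/n),$$
*and for any sequence of pairs $(i,j)$,*
$$\frac{\sqrt n\,(\hat T_{ij}-\Theta_{ij})}{(\hat\Theta_{ii}\hat\Theta_{jj}+\hat\Theta_{ij}^2)^{1/2}}\ \Rightarrow\ \mathcal N(0,1).$$

*Proof.* Work on the event (2.6), and note that $t\lambda\to0$. We have $\|\Delta\|_\infty=O(t\lambda)$ and $\max_ig_i=O(t\lambda^2)$. If $t=m^2$, this follows from Theorem 1 and Lemma 3. If $t=M^2m_*$, it follows from Theorem 3, since $\Delta_i$ has at most $m_*$ nonzero entries and $\|\hat\Sigma\|_2\le2$.

Expanding $\hat T$ gives
$$\hat T-\Theta+\Theta(S-\Sigma)\Theta=-\Delta(S-\Sigma)\Theta-\Theta(S-\Sigma)\Delta-\Delta S\Delta.$$
By (2.6), the first two terms have entries of order $t\lambda^2$. The matrix $\Delta S\Delta$ is positive semidefinite, and by (2.2) its diagonal entries are at most $g_i+\lambda\|\Delta_i\|_1^2=O(t\lambda^2)$. This proves the first claim.

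The entry $(\Theta(S-\Sigma)\Theta)_{ij}$ is an average of independent centered variables with bounded fourth moments and variance $\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2\ge1$. Since $|\Delta|_{\max}\to0$, the second claim follows from the Lyapunov central limit theorem and Slutsky's lemma. ∎

**3.1. Connection to the irrepresentable condition.** Let $\mathcal E$ be the support of $\Theta$ and let $\Gamma=\Sigma\otimes\Sigma$. The condition of Ravikumar et al. (2011) requires $\|\Gamma_{e\mathcal E}\Gamma_{\mathcal E\mathcal E}^{-1}\|_1<1$ for every $e\notin\mathcal E$. This vector is the gradient of $\Sigma_e$, viewed within the model as a function of the covariances on $\mathcal E$.

For a stationary first-order autoregression with correlation $r$, we have $\Sigma_{13}=\Sigma_{12}\Sigma_{23}/\Sigma_{22}$. The gradient has $\ell_1$ norm $2|r|+r^2$, so the condition fails for $|r|\ge\sqrt2-1$. Theorems 2–4 apply for every $|r|<1$.

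On connected graphs of subexponential growth, they lower the sufficient sample size of Rothman et al. (2008) from order $p\log p$ to order $\log p$. For bounded $m$, Theorem 4 has the same remainder and sample size condition as Theorem 5 of Janková and van de Geer (2018), with no irrepresentability. Part 3 of Theorem 2 gives entrywise consistency from a sublinear number of samples on *every* bounded-degree graph.

**3.2. Sample complexity.** Suppose $|B(u,r)|\le G(r)$ with $r^{-1}\log G(r)\to0$. Then, for every $\kappa$, our hypotheses hold with $\gamma=a$ and $K=\sup_rG(r)e^{-ar}<\infty$.

If $G(r)=O((1+r)^D)$, then $K=O(\kappa^{D/2})$, so the bounds are polynomial in $\kappa$. For fixed $\kappa$ we then have $m_*=O(m\log^D(2m))$. Theorem 3 therefore gives spectral error $O(m\sqrt{\log p/n})$ once $n\gtrsim m^2\log^D(2m)\log p$. This covers matrices of bandwidth $m$ under an unknown permutation, and Markov fields on $\mathbb Z^D$ with $m$ responses per location.

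## 4. Sharpness of the threshold

The constant $1/40$ cannot be replaced by an arbitrarily large one, however slow the exponential growth is.

**Theorem 5.** *There are absolute constants $C_1,c_1>0$ with the following property. Fix $0<\gamma\le1$, $\kappa$ and $K$ such that $\gamma\sqrt\kappa\ge C_1$ and $K\ge C_1/\gamma$. Let $p\to\infty$ and $\log p/n\to0$. Then there are matrices $\Theta\in\mathcal G(\kappa,\gamma,K,1)$ for which, with probability tending to one,*
$$\inf_{\lambda>0}\|\hat\Theta_\lambda-\Theta\|_2\ \ge\ \min\{p,\,n/\log p\}^{c_1}\sqrt{\log p/n}.$$
*Moreover, if $\lambda=\nu\epsilon$ with $\nu\ge1$ fixed, then with probability tending to one some variable receives at least $\min\{p,n/\log p\}^{c_1}$ false neighbors.*

*Proof.* See the appendix. ∎

**Remark.** These models have bounded degree and bounded eigenvalues, so the column-wise estimators cited in Section 1 attain error $O(\epsilon)$ on them. The loss is therefore due to the graphical lasso itself. Since the true degree is bounded, the last claim also shows that its false edges have unbounded length.

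## 5. Conclusions and future research

Over graphs with growth rate $\gamma\le1$ and precision matrices with condition number $\kappa$, the graphical lasso is minimax rate-optimal when $\gamma\sqrt\kappa$ is below one absolute constant. It is not rate-optimal when $\gamma\sqrt\kappa$ is above another. In particular, subexponential growth suffices at every condition number, and no exponential growth bound does. Below the threshold, false edges are short and de-biased confidence intervals are valid.

Several questions remain. We have not tried to close the gap between the two constants. Theorem 5 concerns the worst graph in a growth class, so it does not decide what happens on particular families such as trees. For growing degree, Theorem 4 needs $t\log p=o(\sqrt n)$ rather than $m\log p=o(\sqrt n)$, and the optimal condition is still to be found.

## Appendix

### Proof of Lemma 3

In parts 1 and 3, fix a variable $o$ and let $h_i$ be the distance from $i$ to $o$, measured between sites in part 1. If some distances are infinite, replace $h$ by $\min\{h,N\}$ and let $N\to\infty$.

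*Part 1.* For every site $u$, summation by parts and $\gamma\le a$ give
$$\sum_ve^{-2a\rho(u,v)}=(1-e^{-2a})\sum_{r\ge0}e^{-2ar}|B(u,r)|\le K\,\frac{1-e^{-2a}}{1-e^{-a}}\le2K.\tag{A.1}$$
Lemma 2 with $f=e^{-ah}$ now yields $V\le2Km$. Each row of $\Theta$ has at most $Ke^\gamma m\le2Km$ nonzero entries, which bounds $s$.

*Part 2.* Summing over dyadic shells shows that, for $\theta>D$ and $r\ge0$,
$$\sum_{j:\,\rho(i,j)\ge r}(1+\rho(i,j))^{-\theta}\le C(1+r)^{D-\theta}.$$
This bounds $M$. Splitting the sum that defines $s$ at distance $\lambda^{-1/\alpha}$ gives $s\le C\lambda^{-D/\alpha}$.

To bound $V$, put $\beta=(\alpha+D)/2$, $r_i=\rho(i,o)$ and $f_i^2=(L+r_i)^{-\beta}$, with $L\ge4$. The entries of $F\Theta F^{-1}-\Theta$ are dominated by those of the symmetric matrix $\big(|\Theta_{ij}|\,|f_i/f_j-f_j/f_i|\big)$. The Schur test with the vector $f$ gives
$$\|F\Theta F^{-1}-\Theta\|_2\le\max_i\sum_j|\Theta_{ij}|\,\big|1-f_j^2/f_i^2\big|.$$
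The indices $j$ are covered by three groups.

- Those with $\rho(i,j)\le\sqrt L$ contribute at most $CL^{-1/2}$.
- Those with $\rho(i,j)>\sqrt L$ and $f_j^2\le2^\beta f_i^2$ contribute at most $CL^{(D-\alpha)/2}$.
- If $f_j^2>2^\beta f_i^2$, then $\rho(i,j)\ge r_i-r_j>(L+r_i)/2$. These indices contribute at most $C(L+r_i)^{\beta-\alpha}\sum_j(L+r_j)^{-\beta}\le CL^{\beta-\alpha}$.

For a large constant $L$ the total is at most $1/10$. Since $\Theta\succeq I$, the vector $f$ is then admissible, and $\sum_jf_j^2/f_o^2\le CL^\beta$.

*Part 3.* Take $f=e^{-2ah}$ and $r=\lfloor\log p/(2\log(d+1))\rfloor$. Then
$$\sum_if_i^2\le(d+1)^r+pe^{-4a(r+1)}\le\sqrt p+p^{1-\delta}\le2p^{1-\delta}.\qquad∎$$

### Proof of Theorem 3

By (2.4), the problem separates over the components of $H$, so we may assume that $H$ is connected. Write $\Delta^{uv}$ and $W^{uv}$ for the blocks indexed by sites, and define
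$$\omega:=\max_u\sum_ve^{a\rho(u,v)}\|\Delta^{uv}\|_2.$$
We first show that $\omega\le1/10$ implies $\omega\le1/20$. We then remove the assumption by continuity.

Suppose $\omega\le1/10$. Fix a site $o$, let $h_i$ be the distance from the site of $i$ to $o$, and set $\Phi=\operatorname{diag}(e^{-2ah})$ and $\Psi=\operatorname{diag}(e^{ah})$. The block Schur test gives $\|\Psi^{-1}\Delta\Psi\|_2\le\omega$. Together with Lemma 2 and $\Theta\succeq I$, this yields
$$\Phi\Theta\Phi^{-1}=\Theta^{1/2}(I+E_1)\Theta^{1/2},\qquad\Psi^{-1}\hat\Theta\Psi=\Theta^{1/2}(I+E_2)\Theta^{1/2},$$
where $\|E_1\|_2\le1/10$ and $\|E_2\|_2\le1/5$.

Let $U=\Theta^{1/2}\Phi W\Psi\Theta^{1/2}$. From $\Delta=-\Theta W\hat\Theta$ we obtain
$$\Phi\Delta\Psi=-\Theta^{1/2}(I+E_1)U(I+E_2)\Theta^{1/2}.$$
Therefore
$$-\langle\Phi W\Psi,\Phi\Delta\Psi\rangle=\langle U,(I+E_1)U(I+E_2)\rangle\ge\tfrac23\|U\|_F^2,\qquad\|\Phi\Delta\Psi\|_F\le\tfrac43\kappa\|U\|_F.\tag{A.2}$$

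Outside the support $\mathcal E$ of $\Theta$, (2.5) gives $W_{ij}\Delta_{ij}\ge0$. On $\mathcal E$ we have $h_j\le h_i+1$, so (A.1) gives
$$\sum_{(i,j)\in\mathcal E}\Phi_{ii}^2\Psi_{jj}^2\le e^{2a}\,Ke^\gamma m\sum_ie^{-2ah_i}\le\big(\tfrac32Km\big)^2.$$
By $|W|_{\max}\le\frac32\lambda$ and the Cauchy–Schwarz inequality,
$$-\langle\Phi W\Psi,\Phi\Delta\Psi\rangle\le\tfrac94Km\lambda\,\|\Phi\Delta\Psi\|_F.$$
Combining this with (A.2) gives $\|\Phi W\Psi\|_F\le\|U\|_F\le\frac92\kappa Km\lambda$ and $\|\Phi\Delta\Psi\|_F\le6\kappa^2Km\lambda$. Keeping only the rows at site $o$, we obtain
$$\sum_ve^{2a\rho(o,v)}\|W^{ov}\|_F^2\le(5\kappa Km\lambda)^2,\qquad\sum_ve^{2a\rho(o,v)}\|\Delta^{ov}\|_F^2\le(6\kappa^2Km\lambda)^2.\tag{A.3}$$
Since $e^{aR}=10\kappa Km$, the first bound implies
$$\sum_{v:\,\rho(o,v)>R}\|W^{ov}\|_F^2<\lambda^2/4.\tag{A.4}$$
By (2.5), $\hat\Theta$ vanishes on these blocks. So does $\Theta$, because $R\ge1$. The Cauchy–Schwarz inequality over $B(o,R)$ and (A.3) now give
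$$\omega\le6\kappa^2K\sqrt{mm_*}\,\lambda\le\tfrac1{20}.$$

For $0<t\le1$, replace $(S,\lambda)$ by $(\Sigma+t(S-\Sigma),t\lambda)$. This preserves all the hypotheses. The corresponding $\hat\Sigma_t$ is the unique maximizer of the continuous function $X\mapsto\det(X)\mathbf 1\{X\succeq0\}$ over the symmetric matrices
$$\Sigma+t(S-\Sigma+\lambda Z'),\qquad Z'_{ii}=0,\quad |Z'|_{\max}\le1.$$
By Berge's maximum theorem, $\hat\Sigma_t$ is continuous on $[0,1]$, with $\hat\Sigma_0=\Sigma$. Thus $\omega$ is a continuous function of $t$ that starts at $0$ and never lies in $(\frac1{20},\frac1{10}]$. Hence $\omega\le1/20$ at $t=1$. So (A.3), (A.4) and the claim about the support hold for the original problem.

The block Schur test gives $\|\Delta\|_2\le\max_o\sum_v\|\Delta^{ov}\|_2\le\omega\le1/20$. By (A.1) and (A.3), the same sum is at most $\sqrt{2K}\cdot6\kappa^2Km\lambda\le9\kappa^2K^{3/2}m\lambda$.

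Finally, by (2.5) and (A.4), every column of $W$ has squared norm at most $\frac94m_*\lambda^2+\frac14\lambda^2\le4m_*\lambda^2$. Since $\Delta_i=-\hat\Theta W\Theta e_i$ and $\|\hat\Theta\|_2\le\frac32\kappa$, we conclude that $\|\Delta_i\|_2\le3\kappa M\sqrt{m_*}\,\lambda$. ∎

### Proof of Theorem 5

We first construct a linearized problem in which the number of active entries in a row doubles at each level of a tree. We then lengthen the edges to slow the growth, and finally transfer the conclusion to (2.1). In this proof $c$ and $C$ denote absolute constants.

**Step 1: two matrices on a tree.** Let $\Omega=\mathbb F_3^9$, $b=3^9$ and $N=10^4b$. For $x,y\in\Omega$, put
$$\chi_{xy}=-2\cos(2\pi\,x\cdot y/3)\in\{1,-2\}.$$
The matrix $\chi$ is $-2$ times the real part of a Fourier matrix, so $\|\chi\|_2\le2\sqrt b$. A fraction $\frac23(1-1/b)>0.66$ of its entries equal $1$.

Take a complete rooted tree of height $k\ge1$ in which each internal node has $N$ children of each type $y\in\Omega$. A node $v$ at height $t$ carries a copy $\mathcal L_v$ of $\Omega$ and a copy $\mathcal R_v$ of $\Omega\times\{0,1\}^t$. Let $\mathcal L$ and $\mathcal R$ be the unions of these sets. For a binary word $\sigma$, let $\sigma^-$ be $\sigma$ without its last bit.

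For a child $u$ of $v$ of type $y$, define matrices on $\mathcal L_v\times\mathcal L_u$ and $\mathcal R_v\times\mathcal R_u$ by
$$(A_u)_{x,x'}=\frac{\chi_{xy}}{4b\sqrt N},\qquad(A'_u)_{(z,\sigma),(z',\sigma')}=\frac{\mathbf 1\{z=y,\ \sigma'=\sigma^-\}}{2\sqrt{2bN}}.$$
All their absolute row and column sums are at most $1/100$.

Let $A$ and $A'$ have these blocks in the (parent, child) positions and zeros elsewhere. Both $AA^\top$ and $A'A'^\top$ are block diagonal. Their nonzero blocks are $\chi\chi^\top/(16b)$ and $\frac18I\otimes\mathbf 1_2\mathbf 1_2^\top$, respectively. Hence $\|A\|_2,\|A'\|_2\le1/2$, and
$$\Gamma_L=(I-A)(I-A)^\top,\qquad\Gamma_R=(I-A')(I-A')^\top$$
have eigenvalues in $[1/4,9/4]$. Their degrees are bounded by an absolute constant $d_0$. Their entries lie in a finite set that does not depend on $k$.

**Step 2: the linearized problem.** Call $(i,j)\in\mathcal L_v\times\mathcal R_v$ a *seed* if $v$ is a leaf. Fix any $\xi\in\mathbb R^{\mathcal L\times\mathcal R}$ with $|\xi|_{\max}\le1/20$. Let $U$ minimize $\langle U,\Gamma_LU\Gamma_R\rangle$ subject to
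$$|U-\xi|_{\max}\le1,\qquad U_{ij}=\xi_{ij}+1\ \text{ on seeds}.\tag{A.5}$$
With $\Lambda=-\Gamma_LU\Gamma_R$, optimality gives
$$U_{ij}=\xi_{ij}+\operatorname{sign}\Lambda_{ij}\quad\text{if }(i,j)\text{ is not a seed and }\Lambda_{ij}\ne0.\tag{A.6}$$

*Claim: some row of $\Lambda$ has at least $2^k$ non-seed entries that are at least $0.9$.*

Put $Y=(I-A)^\top U(I-A')$. Each node has at most one parent, so the absolute column sums of $A$ and $A'$ are at most $1/100$. Hence $|Y-U|_{\max}\le1/20$ and $|Y|_{\max}\le1.1$.

Write $w\le v$ if $w$ is $v$ or a descendant of $v$. Let $A_{vw}$ and $A'_{vw}$ be the products of the blocks along the path from $v$ to $w$, equal to $I$ when $w=v$. Since $Y=-(I-A)^{-1}\Lambda(I-A')^{-\top}$, its block on $\mathcal L_v\times\mathcal R_{v'}$ is
$$Y^{vv'}=-\sum_{w\le v,\ w'\le v'}A_{vw}\,\Lambda^{ww'}A_{v'w'}'^{\top}.\tag{A.7}$$

We show that $\Lambda^{vv'}=0$ for $v\ne v'$, by induction on the sum of the two heights. By (A.7) and the induction hypothesis, $Y^{vv'}+\Lambda^{vv'}$ equals

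- $0$, if neither node is an ancestor of the other;
- $A_uY^{uv'}$, if $v'\le u$ for a child $u$ of $v$;
- $Y^{vu}A_u'^\top$, if $v\le u$ for a child $u$ of $v'$.

In every case $|U^{vv'}+\Lambda^{vv'}|_{\max}\le0.05+0.011$. By (A.6), a nonzero entry of $\Lambda^{vv'}$ would make this quantity at least $0.95$. This completes the induction.

For an internal node $v$, (A.7) now gives
$$Y^{vv}+\Lambda^{vv}=\sum_{u\text{ child of }v}A_uY^{uu}A_u'^\top.\tag{A.8}$$
Let $\mu(v,\sigma)$ be the average of $Y^{vv}_{x,(y,\sigma)}$ over $x,y\in\Omega$. We show by induction on the height that $\mu\ge1/5$. At a leaf, $\mu\ge0.9$ by (A.5).

At an internal node, the $(x,(y,\sigma))$ entry of (A.8) is
$$\chi_{xy}\,\frac{\sqrt b}{8\sqrt2}\cdot\frac1N\sum_{u\text{ child of type }y}\mu(u,\sigma^-).$$
If $\chi_{xy}=1$, this is at least $\sqrt b/(40\sqrt2)>2$. The corresponding entry of $\Lambda$ is then at least $0.9$. By (A.6), the entry of $U$ is at least $0.95$, so the entry of $Y$ is at least $0.9$. Therefore
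$$\mu(v,\sigma)\ge0.66\cdot0.9-0.34\cdot1.1>1/5.$$
This completes the second induction. Any row $x\ne0$ at the root proves the claim.

**Step 3: lengthening the edges.** Let $\Gamma$ be $\Gamma_L$ or $\Gamma_R$, and let $\ell\ge2$. Orient each edge $e=(i,j)$ of $\Gamma$, and add variables $z_{e,1},\dots,z_{e,\ell-1}$. Set
$$\zeta_{e,0}=x_i,\qquad\zeta_{e,t}=2z_{e,t}\ \ (0<t<\ell),\qquad\zeta_{e,\ell}=-\operatorname{sign}(\Gamma_{ij})\,x_j.$$
Let $\tilde\Gamma$ be the matrix of the quadratic form
$$x^\top\Gamma x+\sum_{e=(i,j)}|\Gamma_{ij}|\Big[\ell\sum_{t=1}^\ell(\zeta_{e,t}-\zeta_{e,t-1})^2-(\zeta_{e,\ell}-\zeta_{e,0})^2\Big].$$
The products $x_ix_j$ cancel. So the graph of $\tilde\Gamma$ is that of $\Gamma$ with each edge replaced by a path of length $\ell$.

Let $r_e$ be the difference between $\zeta_e$ and the linear interpolation of its endpoints. The bracket equals $\ell\sum_t(r_{e,t}-r_{e,t-1})^2$, which is at least $\|r_e\|_2^2/\ell$. Also $\|z\|_2^2\le C\ell\|x\|_2^2+\sum_e\|r_e\|_2^2$. The degrees are bounded and the nonzero $|\Gamma_{ij}|$ are bounded above and below, so
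$$(c/\ell)I\preceq\tilde\Gamma\preceq C\ell I.\tag{A.9}$$

For fixed $x$, the form is minimized when every $r_e$ vanishes, and the minimum is $x^\top\Gamma x$. Write the minimizer as $(x,z)=Px$. Then $\tilde\Gamma P=\binom{\Gamma}{0}$, and the rows of $P$ at the new variables have $\ell_1$ norm $1/2$.

Put $\tilde U=P_LUP_R^\top$. It extends $U$, and its new entries are at most $0.525$ in absolute value. The matrix $\tilde\Lambda=-\tilde\Gamma_L\tilde U\tilde\Gamma_R$ is $\Lambda$ padded with zeros. Hence $(\tilde U,\tilde\Lambda)$ satisfies (A.5) and (A.6) for every extension of $\xi$ that is bounded by $1/20$.

Now join each seed pair by an edge. Group the original variables into clusters, namely the sets $\mathcal L_v\cup\mathcal R_v$ for leaves $v$ and singletons elsewhere. Each cluster meets at most $d_1=2bd_0$ of the new paths. A walk of length $r$ traverses at most $r/\ell$ complete paths. So a ball of radius $r$ has at most $C\ell(d_1+1)^{r/\ell}$ vertices. We choose $\ell=\lceil\log(d_1+1)/\gamma\rceil$, which makes this at most $(C/\gamma)e^{\gamma r}$.

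**Step 4: the Gaussian model.** Let $q=\min\{p/2,\epsilon^{-1/4}\}$, so that $q\to\infty$ and $\epsilon\le q^{-4}$. Choose $k$ as large as possible so that the construction has at most $q$ variables. Its size is at most $C\ell(bN)^k$, so $2^k\ge q^c$ for large $q$.

Let $J$ be the adjacency matrix of the seed edges, so that $\|J\|_2=b$. With $\tau=q^{-3/2}$, define
$$\Theta^\circ=\beta(\tilde\Gamma_L\oplus\tilde\Gamma_R),\qquad\Theta=(\Theta^\circ+\tau J)\oplus I,$$
where the identity block brings the dimension to $p$. By (A.9), we can take $\beta\ge1$ to be an absolute multiple of $\ell$ such that, for large $q$,
$$(80C_0)^2I\preceq\Theta^\circ+\tau J\preceq C\ell^2I.$$
Since $\ell\le C/\gamma$, we have $\Theta\in\mathcal G(\kappa,\gamma,K,1)$ if $C_1$ is large enough.

Work on the event (2.6). Then $|(S-\Sigma)_{ij}|\le\epsilon/80$ whenever $i$ is in the first block of $\Theta$. By (2.3) and $\Theta\succeq I$, we also have
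$$\|\Delta\|_2\ge\tfrac12\min\{1,\|W\|_2\}.\tag{A.10}$$
We consider three ranges of $\lambda$. The events that we use do not depend on $\lambda$.

*Case $\lambda<\epsilon/4$.* Fix $i$ in the identity block, which has at least $p/2$ variables. Given the observations of variable $i$, the other $S_{ij}$ in that block are independent $\mathcal N(0,S_{ii}/n)$. When $S_{ii}\ge1/2$ and $p$ is large, each exceeds $\epsilon/2$ in absolute value with probability at least $p^{-1/3}$. So, with probability tending to one, at least $\sqrt p$ of them do. For these $j$ we have $|W_{ij}|\ge\epsilon/4$, and hence $\|W\|_2\ge p^{1/4}\epsilon/4$. By (A.10), $\|\Delta\|_2\ge q^{1/4}\epsilon/8$.

*Case $\lambda>q^{-3}$.* Take a seed $(i,j)$. If $\hat\Theta_{ij}=0$, then $\|\Delta\|_2\ge\tau\ge q\epsilon$. Otherwise $|W_{ij}|\ge\lambda/2\ge q\epsilon/2$, and (A.10) gives $\|\Delta\|_2\ge q\epsilon/4$.

*Case $\epsilon/4\le\lambda\le q^{-3}$.* The problem separates over the two blocks of $\Theta$, and we restrict all matrices to the first block. Constants in $O(\cdot)$ may depend on $\kappa$. On this block $|S-\Sigma|_{\max}\le\lambda/20$, so $\|W\|_F\le2q\lambda$. It follows that $\|\Delta\|_F=O(q^{-2})<\tau$. Thus $\hat\Theta$ is positive on the seeds.

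Let $U'$, $\Lambda'$ and $\xi$ be the blocks of $W/\lambda$, $\Delta/\lambda$ and $(S-\Sigma)/\lambda$ whose rows belong to $\tilde\Gamma_L$ and whose columns belong to $\tilde\Gamma_R$. By (2.2), the pair $(U',\Lambda')$ satisfies (A.5) and (A.6). So does the pair $(\tilde U,\beta^2\tilde\Lambda)$ that Steps 2 and 3 give for this $\xi$. Comparing the two pairs entry by entry yields
$$\langle\Lambda'-\beta^2\tilde\Lambda,\ U'-\tilde U\rangle\ge0.\tag{A.11}$$

Both $\Theta$ and $\hat\Theta$ are within $O(\tau)$ of $\Theta^\circ$ in spectral norm. So the identity $\Delta=-\Theta W\hat\Theta$ gives
$$\Lambda'-\beta^2\tilde\Lambda=-\beta^2\tilde\Gamma_L(U'-\tilde U)\tilde\Gamma_R+E,\qquad\|E\|_F=O(\tau q)=O(q^{-1/2}).$$
Substituting this into (A.11) and using $\Theta^\circ\succeq I$ gives $\|U'-\tilde U\|_F\le\|E\|_F$. Hence $\|\Lambda'-\beta^2\tilde\Lambda\|_F=O(q^{-1/2})$.

By the claim in Step 2, for large $q$ some row of $\Delta$ has $2^k$ entries of size at least $\lambda/2$, all at non-edges. Therefore $\|\Delta\|_2\ge2^{k/2}\epsilon/8$.

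In all three cases $\|\Delta\|_2\ge q^c\epsilon$ for large $q$. Since $q\ge\frac12\min\{p,n/\log p\}^{1/8}$, the first assertion follows. For fixed $\nu\ge1$, the value $\lambda=\nu\epsilon$ eventually lies in the third range, where we found $2^k\ge q^c$ false neighbors. This proves the second assertion. ∎
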